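\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Uniqueness and convexity of the optimal connected body in perimeter penalized drag minimization for planar Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
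\noindent We study obstacles of given area in an unbounded planar Stokes flow. The objective is the logarithm of the equivalent radius, which measures the drag, plus a multiple of the perimeter. For every positive weight of the perimeter we prove that there is exactly one minimizer among connected obstacles, up to translations. It is strictly convex and analytic, and it is the only convex solution of the first order optimality condition. The objective grows at least quadratically with the $L^1$-distance from the minimizers.

The same body is optimal among bounded obstacles of arbitrary topology if the perimeter of the convex hull is penalized. With the ordinary perimeter it is optimal among obstacles of arbitrary topology if the normalized weight is at least one.

Finally we consider Navier--Stokes flow of any fixed viscosity in a container. If the weight is suitably scaled, then small, almost optimal, connected obstacles with prescribed barycentre converge to this body after rescaling.
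\end{abstract}

\section{Introduction}
Finding the body of given volume with least drag is the standard test problem of shape and topology optimization in fluids, see \cite{BP,Pir}. Garcke, Hecht, Hinze and Kahle \cite{GHHK} regularize it by adding $\gamma$ times the perimeter. They approximate the perimeter by a phase field energy, see also \cite{GH}, and compute stationary points with a gradient flow. In their rugby ball example they find one convex, doubly symmetric shape for each $\gamma$. It is nearly a circle for large $\gamma$ and has two increasingly sharp tips as $\gamma$ decreases. The objective is not convex in the design variable, so such a computation leaves open whether the shape found is the optimal one.

For $\gamma=0$, Pironneau \cite{Pir} showed that a smooth optimal boundary carries vorticity of constant modulus. Richardson \cite{Ri} found an explicit planar profile with two corners that satisfies this condition. Lamboley and Nahon \cite{LN} develop a regularity theory for the associated fourth order free boundary problem, and refer to Richardson's profile as the conjectured optimum. Numerical studies of bodies with fixed surface area and of bodies in a channel are given in \cite{ML} and \cite{HD}. With a perimeter term, existence and regularity results are available for scalar state equations \cite{DLPV} and for Stokes flow with Navier slip \cite{BCGN}. These results do not identify the minimizer. For $\gamma>0$ no explicit candidate is known, and since the circle is never stationary, radial symmetrization cannot give the answer.

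In this work we solve the penalized problem for connected obstacles in an unbounded planar Stokes flow, for every $\gamma>0$. The proof has two parts. The first is a maximum principle for the wall shear: on a smooth convex body, the modulus of the vorticity cannot be maximal at a point of zero curvature. Together with a fixed point argument this yields a strictly convex stationary body. The second part shows that every convex stationary body is the unique global minimizer. For this we transplant its pressure and vorticity to a competitor by a conformal map. The resulting lower bound is a quadratic functional of the map with a superharmonic weight. By the optimality condition, the boundary values of this weight are $\gamma$ times the curvature. Hence the bound is convex because the body is convex.

Conformal transplantation of test functions goes back to P\'olya and Szeg\H o \cite{PS}. The role of our maximum principle resembles that of the analysis of flat boundary pieces in the Bernoulli problem \cite{HS}. For disconnected competitors we prove a weighted form of the area inequality of Ahlfors and Beurling \cite{AB}. It uses an orthonormal basis built from the Ahlfors function, as in Bell \cite{Bell}, and analytic matrix functions that are normal on the circle, as studied by Yakubovich \cite{Ya}.

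We then draw three consequences for the example of \cite{GHHK}. Drag and circularity are strictly increasing in $\gamma$, and the curvature at the tips is given by an exact formula. For normalized weights $\gamma\ge1$ the connectedness assumption can be dropped. Lastly, our bodies describe small optimal connected obstacles with fixed barycentre in a Navier--Stokes flow in a container.

\section{Shape optimization for planar Stokes flow}\label{s:setting}
We identify $\R^2$ with $\C$ and treat vector fields as complex functions of $z=x+iy$, so that $v\cdot w=\Re(\bar vw)$. A field $u$ is solenoidal with vorticity $\omega=\curl u$ exactly if $2\partial u=i\omega$, where $\partial=\frac12(\partial_x-i\partial_y)$. Integrals without a differential are area integrals. We write $\langle u\rangle_R$ for the mean of $\Re u$ over $\partial B_R$.

A planar Stokes flow which exerts a given force in the $x$-direction behaves at infinity like a multiple of
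\[
u_\infty(z):=\log|z|-\frac{z}{2\bar z}.
\]
Fix a smooth solenoidal field $u^\circ$ that equals $u_\infty$ for $|z|\ge1$, and set
\[
\boldsymbol V:=\{\phi\in H^1_{\rm loc}(\C)\mid \operatorname{div}\phi=0,\ \nabla\phi\in L^2\},\qquad \boldsymbol U:=u^\circ+\boldsymbol V .
\]
The renormalized dissipation of $u\in\boldsymbol U$ is
\begin{equation}\label{e:E}
\E(u):=\lim_{R\to\infty}\Big(\int_{B_R}\omega^2+4\pi\log R-8\pi\langle u\rangle_R\Big).
\end{equation}
To see that the limit exists, take a smooth $G^\circ$ with $2\Im G^\circ=\curl u^\circ$ and $G^\circ=1/z$ for $|z|\ge1$, and put $k^\circ:=4\bar\partial G^\circ$. Integrating $\bar\partial(\bar vG^\circ)$ gives
\begin{equation}\label{e:force}
\int_{B_R}\curl u^\circ\curl v=4\pi\langle v\rangle_R-\int k^\circ\cdot v
\end{equation}
for solenoidal $v$ and $R>1$. In particular $\int k^\circ=4\pi$, and
\begin{equation}\label{e:Equad}
\E(u^\circ+\phi)=\int|\nabla\phi|^2-\int k^\circ\cdot(2\phi+u^\circ).
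\end{equation}
The \emph{equivalent radius} $a(K)$ of a set $K$ of positive measure is defined by
\[
4\pi\log a(K):=\inf\{\E(u)\mid u\in\boldsymbol U,\ u=0\text{ a.e. in }K\}.
\]
It is monotone in $K$, and \eqref{e:E} gives $a(tK+z_0)=t\,a(K)$ for $t>0$. If $K$ is bounded, then by \eqref{e:Equad} and Poincar\'e's inequality the infimum is attained by a unique field $u_K$. Lower bounds for $a(K)$ come from the following complementary energy principle.

\begin{lemma}\label{l:dual}
Let $L$ be compact, and let $G$ be bounded and holomorphic in $\C\setminus L$ with $G=1/z+O(z^{-2})$ at infinity. Put $h:=\Im G$ outside $L$ and $h:=0$ on $L$. If the precise representative of $u\in\boldsymbol U$ vanishes on $L$, then
\[
\E(u)=4\lim_{R\to\infty}\Big(\pi\log R-\int_{B_R}h^2\Big)+\int(\omega-2h)^2 .
\]
\end{lemma}
\begin{proof}
By \cite[Th.~9.1.3]{AH}, $u$ is an $H^1_{\rm loc}$-limit of functions that vanish near $L$. Hence we may integrate $2\bar\partial(\bar uG)=-i\omega G$ over $B_R\setminus L$ without a contribution from $L$. The real part of the result is $\int_{B_R}\omega h=2\pi\langle u\rangle_R+o(1)$. Now expand $(\omega-2h)^2$ and use \eqref{e:E}.
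\end{proof}

By a \emph{body} we mean a closed Jordan domain with $C^2$-boundary. Its outer normal is $n$, and its curvature $\kappa$ is positive for a disc. Outside a body, $u=u_K$ solves the Stokes equations with some pressure $p$, and we use the standard theory \cite[Ch.~IV, V]{Galdi}. Thus $u$ is locally in $W^{2,q}$ up to the boundary for all $q<\infty$, it is $C^{k,\alpha}$ up to any boundary portion of this class, and $u=u_\infty+\mathrm{const}+O(1/|z|)$. The function $G:=\frac12(-p+i\omega)=1/z+O(z^{-2})$ is holomorphic. We always write
\[
h:=\Im G=\omega/2 .
\]
For this $G$ the last integral in Lemma~\ref{l:dual} vanishes. The proof of the lemma then shows $\langle u\rangle_R=\log(R/a(K))+o(1)$. So $a(K)$ is the usual equivalent radius, cf.\ \cite{Ri}, and a disc has its own radius as equivalent radius. In Section~\ref{s:NS} we show that $\log a(K)$ is the leading shape dependent part of the dissipation caused by a small obstacle in a container.

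By scaling, it is no restriction to assume
\begin{itemize}
\item[\textbf{(A1)}] the admissible obstacles are measurable sets $K\subset\C$ with $|K|=\pi$, and $\gamma>0$.
\end{itemize}
Let $P(K)$ be the perimeter of $K$, and let $\widehat P(K)$ be the perimeter of the convex hull of its density points. We consider
\[
J_\gamma(K):=\pi\log a(K)+\gamma P(K),\qquad \widehat J_\gamma(K):=\pi\log a(K)+\gamma\widehat P(K).
\]
A set of finite perimeter is called \emph{connected} if it is indecomposable in the sense of \cite{ACMM}. Connected obstacles are essentially bounded and satisfy $\widehat P(K)\le P(K)$, see \cite{ACMM,FF}. A body is called \emph{stationary} if it satisfies the first order optimality condition
\begin{equation}\label{e:EL}
\gamma\kappa+h^2=\lambda\qquad\text{on }\partial K
\end{equation}
with some multiplier $\lambda\in\R$.

\begin{theorem}\label{t:main}
Assume \textup{\textbf{(A1)}}.
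\begin{enumerate}
\item Up to translations there is exactly one convex stationary body $K_\gamma$ of area $\pi$. Its boundary is analytic and has positive curvature. When centred at the origin, it is symmetric with respect to both axes.
\item There is a constant $C_\gamma>0$ such that every bounded admissible $K$ satisfies
\begin{equation}\label{e:stab}
\inf_{z_0\in\C}|K\triangle(K_\gamma+z_0)|^2\le C_\gamma\big(\widehat J_\gamma(K)-J_\gamma(K_\gamma)\big).
\end{equation}
\item For connected $K$, \eqref{e:stab} holds with $J_\gamma(K)$ in place of $\widehat J_\gamma(K)$. In particular, up to translations and null sets, $K_\gamma$ is the only minimizer of $J_\gamma$ among connected obstacles.
\end{enumerate}
\end{theorem}

\begin{remark}
The third statement follows from the second, and it holds for all bounded obstacles with $\widehat P(K)\le P(K)$. For $\gamma\ge1$ we treat all sets of finite perimeter in Section~\ref{s:free}. For $\gamma<1$ we do not exclude that an obstacle with well separated components has a smaller value of $J_\gamma$. We also do not exclude nonconvex stationary bodies, although by the theorem they cannot be minimizers.
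\end{remark}

\section{Conformal techniques}
This section contains the proof of Theorem~\ref{t:main}. For a body $K$ let
\[
f(\zeta)=c/\zeta+O(1),\qquad c>0,
\]
be the conformal map of the unit disc $\D$ onto the exterior of $K$. We put $\T:=\partial\D$. From $\partial u=ih$ and $2i\partial h=G'$ we obtain in the fluid region
\begin{equation}\label{e:ids}
\Delta(u-izh)=0,\qquad \bar\partial(\bar uG')=\partial(h^2),\qquad \Re\bar\partial(\bar uG)=h^2 .
\end{equation}

\subsection{The wall shear at flat points}
\begin{lemma}\label{l:flat}
Let $K$ be a convex body whose boundary is $C^\infty$ near $z_0\in\partial K$. Then $|f'|\le2c$ at $f^{-1}(z_0)$. If $|h|$ attains its maximum over $\partial K$ at $z_0$, then $\kappa(z_0)>0$.
\end{lemma}
\begin{proof}
We use the coordinates $z=f(\varrho^{-1}e^{-i\theta})$ with $\varrho\ge1$. Then $\partial_\varrho=|f'|\partial_n$ on the boundary. Let $z_0$ correspond to $\theta_0$, let $\nu=e^{i\alpha}$ be the normal at $z_0$, and put $d(z):=\nu\cdot(z_0-z)$. By convexity $d\ge0$ on $K$.

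Denote by $\mathcal P[b]$ the bounded harmonic extension of a continuous function $b(\theta)$. Where $b$ is smooth we have
\[
\partial_\varrho\mathcal P[b](1,\theta)=\mathrm{p.v.}\!\int_0^{2\pi}\mathcal K(\theta-\theta')\big(b(\theta')-b(\theta)\big)\dd\theta',\qquad \mathcal K(\theta):=\frac1{4\pi\sin^2(\theta/2)} .
\]
Both $\mathcal K$ and $\mathcal K''$ are positive. Comparing the growth at infinity gives
\[
d=\mathcal P[d]-c(\varrho-\varrho^{-1})\cos(\theta-\alpha).
\]
The $\varrho$-derivative of this identity at $z_0$ reads
\begin{equation}\label{e:cos}
2c\cos(\theta_0-\alpha)=|f'|+\int_0^{2\pi}\mathcal K(\theta_0-\theta')\,d\dd\theta'\ \ge\ |f'|>0 .
\end{equation}
This proves the first claim.

Now let $|h|$ be maximal at $z_0$. Then $h_0:=h(z_0)\ne0$, since $h$ does not vanish identically. Suppose that $\kappa(z_0)=0$. As $d\ge0$, we then have $d=O((\theta-\theta_0)^4)$ on the boundary. By \eqref{e:ids} the function
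\[
Y:=\Im(\bar\nu u)+d\,(h+h_0)
\]
is harmonic. Its boundary values $b=d\,(h+h_0)$ satisfy $h_0b\ge0$. Its behaviour at infinity gives
\[
Y=\mathcal P[b]-h_0c(\varrho-\varrho^{-1})\cos(\theta-\alpha)-\sin\alpha\,\log\varrho .
\]
On the other hand, the no-slip condition gives $\partial_nu=2ihn$ on $\partial K$. Computing $\partial_\varrho Y$ at $\varrho=1$ in both ways, we find near $\theta_0$
\begin{equation}\label{e:two}
|f'|\big((h-h_0)\,n\cdot\nu+d\,\partial_nh\big)=\partial_\varrho\mathcal P[b]-2h_0c\cos(\theta-\alpha)-\sin\alpha .
\end{equation}

We differentiate \eqref{e:two} twice at $\theta_0$. On the left $h-h_0$ vanishes to second order and $d$ to fourth order, so the result is $|f'|h_{\theta\theta}$. On the right we split $b$ into a smooth part and a part vanishing near $\theta_0$. For the smooth part, differentiation commutes with $\mathcal P$. Two integrations by parts then move the derivatives to the kernel, without boundary terms because $b=O((\theta-\theta_0)^4)$. For the other part we differentiate the kernel directly. After multiplication by $h_0$ we obtain
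\[
|f'|\,h_0h_{\theta\theta}=\int_0^{2\pi}\mathcal K''(\theta_0-\theta')\,h_0b(\theta')\dd\theta'+2h_0^2c\cos(\theta_0-\alpha).
\]
The right-hand side is positive by \eqref{e:cos}. The left-hand side is nonpositive because $|h|$ is maximal at $z_0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:stat}
A convex stationary body has an analytic boundary with $\kappa>0$, and
\begin{equation}\label{e:Poh}
2\lambda|K|=\pi+\gamma P(K).
\end{equation}
If $X$ is holomorphic outside $K$, including infinity, and smooth up to $\partial K$, then
\begin{equation}\label{e:crit}
\lim_{R\to\infty}2\Re\int_{B_R\setminus K}(\lambda-h^2)X'=-\gamma\int_{\partial K}\kappa\,X\cdot n\dd s .
\end{equation}
\end{lemma}
\begin{proof}
The function $h$ is H\"older continuous, so $\partial K\in C^{2,\alpha}$ by \eqref{e:EL}. If $\partial K\in C^{k,\alpha}$, then $h\in C^{k-1,\alpha}$ and hence $\partial K\in C^{k+1,\alpha}$. Thus $\partial K$ is smooth. The curvature is minimal where $|h|$ is maximal, and Lemma~\ref{l:flat} gives $\kappa>0$.

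For analyticity we use Lewy's reflection argument \cite{Lewy}. The function $\chi:=\partial\bar u+\frac12\bar zG'$ is holomorphic. With the unit tangent $\tau=in$, the no-slip condition gives $ih\bar\tau^2=\chi-\frac12\bar zG'$ on $\partial K$. By \eqref{e:EL}, the pair $(S,T)=(\bar z,\bar\tau)$ therefore solves
\[
\frac{\mathrm dS}{\mathrm dz}=T^2,\qquad \frac{\mathrm dT}{\mathrm dz}=-\frac i\gamma\Big(\lambda T^2+T^{-2}\big(\chi-\tfrac12SG'\big)^2\Big)
\]
along $\partial K$. Picard iteration extends this solution holomorphically to a one-sided neighbourhood, in the fluid, of any boundary point. Then $\overline{S(f(1/\bar\zeta))}$ continues $f$ across $\T$. Since $f'\neq0$ on $\T$, the boundary is analytic.

By \eqref{e:ids} we have $\Re\partial(h^2z)=\Re\bar\partial(\bar u(G+zG'))$, and $G+zG'=O(z^{-2})$. Integration over the fluid region gives $\int_{\partial K}h^2z\cdot n\dd s=\pi$. We multiply \eqref{e:EL} by $z\cdot n$ and integrate, which yields \eqref{e:Poh}.

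For \eqref{e:crit} we integrate
\[
(\lambda-h^2)X'=\partial\big((\lambda-h^2)X\big)+\bar\partial(\bar uG'X).
\]
The terms on $\partial B_R$ tend to zero, and on $\partial K$ we use $u=0$ and \eqref{e:EL}.
\end{proof}

\subsection{Existence of a convex stationary body}
\begin{lemma}\label{l:exist}
For every $\gamma>0$ there is a convex stationary body of area $\pi$ which is symmetric with respect to both axes.
\end{lemma}
\begin{proof}
We begin with an estimate. Let $K$ be a convex body of perimeter $2\pi$ which is symmetric with respect to both axes. We claim that $\partial K$ contains an arc $I$ with
\begin{equation}\label{e:arc}
|I|\ge\tfrac12,\qquad\int_Ih^2\dd s\le C_1,
\end{equation}
where $C_1$ is a universal constant.

Indeed, $K\subset B_2$, and the longer half-axis of $K$ has length at least $\pi/4$. Hence $\E(u_K)\le4\pi\log2$, and $u_K$ vanishes on a centred segment of length $\pi/2$. By \eqref{e:Equad} and Poincar\'e's inequality, $\|u_K\|_{H^1(B_4)}\le C$. Suppose that the longer axis is horizontal; in the other case exchange the coordinates in what follows. Over $|x|\le\frac12$ the upper boundary is a concave graph with universally bounded slope. Let $I$ be its part over $|x|\le\frac14$. Take $X=i\xi$, where $\xi\ge0$ is a fixed smooth function with support in $(-\frac12,\frac12)\times(-3,3)$ and $\xi=1$ on $[-\frac14,\frac14]\times[-2,2]$. Integrating over the fluid above the graph and using \eqref{e:ids}, we find
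\[
-\frac12\int h^2X\bar n\dd s=\int h^2\partial X+2i\int h\,\partial(\bar u\,\bar\partial X).
\]
The right-hand side is universally bounded, and the real part gives \eqref{e:arc}.

Set $M:=4\pi+2C_1/\gamma$. Let $\mathcal C$ be the set of continuous, even, $\pi$-periodic functions $\kappa$ with mean value $1$ and $0\le\kappa\le M$. It is closed and convex. Each $\kappa\in\mathcal C$ is the curvature, as a function of arc length, of a doubly symmetric convex body $K^\kappa$ of perimeter $2\pi$ with normal $1$ at $s=0$. We put $r:=(|K^\kappa|/\pi)^{1/2}\le1$ and define
\[
\mathcal T\kappa:=\frac r\gamma\,(\lambda-h^2)_+ .
\]
Here $h=h(s)$ belongs to $K^\kappa$, and $\lambda>0$ is the unique number for which $\mathcal T\kappa$ has mean value $1$.

Uniqueness of $u_K$ gives $u(\bar z)=\overline{u(z)}$ and $u(-z)=u(z)$. Thus $h^2$ is even and $\pi$-periodic. By \eqref{e:arc} we have $2\pi\gamma/r\ge\lambda/2-C_1$, so $\mathcal T\kappa\le r\lambda/\gamma\le M$. Hence $\mathcal T$ maps $\mathcal C$ into itself.

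The bodies $K^\kappa$ are convex with curvature at most $M$, so they are uniformly of class $C^{1,1}$. The $W^{2,4}$-estimates for the Stokes system then bound $h$ in $C^{1/2}(\partial K^\kappa)$, uniformly in $\kappa$. Therefore $\mathcal T(\mathcal C)$ is precompact. If $\kappa_j\to\kappa$ uniformly, every limit of the corresponding flows lies in $\boldsymbol U$, vanishes on $K^\kappa$ and solves the Stokes equations outside. By Lemma~\ref{l:dual} it is the minimizer $u_{K^\kappa}$. With the same estimates it follows that $\mathcal T$ is continuous.

Schauder's theorem provides a fixed point. After dilation by $1/r$ we obtain a doubly symmetric convex body of area $\pi$ with
\[
\gamma\kappa=(\lambda-h^2)_+
\]
for some $\lambda>0$. If $\max h^2>\lambda$, the boundary is a straight segment near a maximum point of $|h|$. This contradicts Lemma~\ref{l:flat}. Hence $h^2\le\lambda$, and \eqref{e:EL} holds.
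\end{proof}

\subsection{Competitors of arbitrary topology}
We call $L$ \emph{regular} if it is the union of finitely many, say $N$, disjoint closed Jordan domains with analytic boundaries. We use the following classical facts, see \cite[Ch.~I]{Garnett} and \cite{Bell}.

Let $L$ be a compact set of positive area with connected complement $D$ in the Riemann sphere. Among the holomorphic maps $g:D\to\D$ with $g=c/z+O(z^{-2})$ and $c>0$, exactly one maximizes $c$. It is the Ahlfors function $g_L$, and the maximum $c(L)$ is the analytic capacity. Cauchy's formula gives
\begin{equation}\label{e:Painleve}
2\pi c(L)\le P(\conv L).
\end{equation}
If $L_j$ decreases to $L$, then $g_{L_j}\to g_L$ locally uniformly in $D$. If $L$ is regular, then $g=g_L$ is holomorphic near $\overline D$, has degree $N$, and maps every boundary curve bijectively onto $\T$. Moreover, there is a function $\psi$ which is holomorphic near $\overline D$, with $\psi(\infty)=1$, such that
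\[
\mathrm d\sigma:=\frac{g\psi\dd z}{2\pi i\,c(L)}
\]
is a probability measure with strictly positive density on $\partial L$. This is Garabedian's function.

We write $z_1(\zeta),\dots,z_N(\zeta)$ for the solutions of $g(z)=\zeta$, counted with multiplicity. Let $\Pi:=\diag(1,0,\dots,0)$. The next lemma provides the substitute for the conformal map.

\begin{lemma}\label{l:matrix}
Let $L$ be regular and $c=c(L)$. There is an $N\times N$ matrix function $F$ such that $F-c\,\Pi/\zeta$ is holomorphic near $\overline\D$ and $F(\zeta)$ has the eigenvalues $z_1(\zeta),\dots,z_N(\zeta)$. For $\zeta\in\T$ the matrix $F(\zeta)$ is normal, and $F_{11}(\zeta)\in\conv L$.
\end{lemma}
\begin{proof}
Let $H\subset L^2(\sigma)$ be the Hardy space of holomorphic functions in $D$ that vanish at infinity. Multiplication by $g$ is an isometry of $H$. Its range has codimension $N$, and $\bigcap_mg^mH=\{0\}$. For $\phi\in H$ the residue theorem gives
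\begin{equation}\label{e:repr}
\int\phi\bar g\dd\sigma=\frac1c\lim_{z\to\infty}z\phi(z).
\end{equation}
In particular $g\perp gH$. Choose an orthonormal basis $e_1=g,e_2,\dots,e_N$ of $H\ominus gH$. Then the functions $g^me_j$ with $m\ge0$ form an orthonormal basis of $H$.

By \eqref{e:repr}, $e_k=O(z^{-2})$ for $k\ge2$, and hence $ze_k\in H$. Also $ze_1-(c/g)e_1=zg-c\in H$. Expanding these functions in the basis, we obtain
\begin{equation}\label{e:mult}
ze_k=\sum_je_jF_{jk}(g),
\end{equation}
where $F-c\,\Pi/\zeta$ has entries in $H^2(\D)$.

For $\zeta\in\T$ let $\pi_l(\zeta)>0$ be the density of $\sigma$ with respect to $|\mathrm dg|/2\pi$ at $z_l(\zeta)$. We have $\int g^me_j\bar e_k\dd\sigma=\delta_{m0}\delta_{jk}$ for all $m\in\mathbb Z$. This says that the square matrix $O:=(\pi_l^{1/2}e_j(z_l))_{l,j}$ is unitary a.e.\ on $\T$. Equation \eqref{e:mult} now reads
\[
F=O^*\diag(z_l)\,O\qquad\text{a.e. on }\T .
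\]
So $F$ is normal there, $F_{11}$ is a convex combination of the $z_l$, and $\zeta F$ is bounded in $\D$. After multiplication by $\zeta^N$, the polynomials $\det(z-F(\zeta))$ and $\prod_l(z-z_l(\zeta))$ have bounded holomorphic coefficients with equal boundary values. Hence they coincide.

It remains to continue $F$ across $\T$. Let $S$ be holomorphic near $\partial L$ with $S(z)=\bar z$ on $\partial L$. For $|\zeta|$ close to $1$, the functional calculus defines a bounded holomorphic function $S(F(\zeta))$. By normality its boundary values are $F^*$. Thus $S(F(1/\bar\zeta))^*$ is a continuation of $F$.
\end{proof}

From now on $K_*$ is any convex stationary body of area $\pi$, and $P_*:=P(K_*)$. The symbols $f,c,G,\kappa,n,\lambda$ refer to $K_*$. We define
\[
\mathcal G:=G\circ f,\qquad W:=\lambda-(\Im\mathcal G)^2,\qquad \ell(\phi):=\int_{\partial K_*}\kappa\,n\cdot(\phi\circ f^{-1})\dd s .
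\]
The weight $W$ is superharmonic in $\D$ with boundary values $\gamma\kappa$, so $W>0$. The functional $\ell$ vanishes on constants. Since $\kappa\dd s$ is the increment of the normal angle, Cauchy's perimeter formula gives
\begin{equation}\label{e:Cauchy}
\ell(f)=P_*,\qquad \ell(\phi)\le P(B)\quad\text{if $B$ is convex and }\phi(\T)\subset B .
\end{equation}

Let $L$ be compact with positive area and connected complement. We transplant the pressure and the vorticity of $K_*$ to the exterior of $L$ by setting
\[
G_L:=\frac c{c(L)}\,\mathcal G\circ g_L,\qquad \pi\log b(L):=\lim_{R\to\infty}\Big(\pi\log R-\int_{B_R\setminus L}(\Im G_L)^2\Big).
\]
The function $G_L$ is admissible in Lemma~\ref{l:dual}. Moreover $b(tL)=t\,b(L)$ and $b(K_*)=a(K_*)$. Below, $\|\cdot\|$ denotes the Hilbert--Schmidt norm of a matrix.

\begin{lemma}\label{l:area}
Let $L$ be regular with $c(L)=c$. Let $F$ be as in Lemma~\ref{l:matrix}, so that $E:=F-f\,\Pi$ is holomorphic near $\overline\D$. Then
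\begin{equation}\label{e:area}
\pi\log\frac{b(L)}{a(K_*)}=\lambda(|L|-\pi)-\gamma\ell(E_{11})+\mathcal D
\end{equation}
with a number $\mathcal D$ that satisfies
\begin{equation}\label{e:D}
\mathcal D\ge\int_\D W\|E'\|^2\ge\frac\gamma{8\pi c}\Big(\int_\T\kappa|f'|\,|E_{11}-E_{11}(0)|\dd\theta\Big)^2\ge\frac{\gamma\,\ell(E_{11})^2}{8\pi c}.
\end{equation}
\end{lemma}
\begin{proof}
Near $\zeta=0$ one branch has the form $z_1=c/\zeta+O(1)$, and the others are bounded. The curves $z_1(\epsilon\T)$ and $f(\epsilon\T)$ both enclose the area $\pi c^2\epsilon^{-2}+O(\epsilon^2)$. They stay within bounded distance of $\partial B_{c/\epsilon}$, where $(\Im G_L)^2$ and $(\Im G)^2$ are $O(\epsilon^2)$. We write $-(\Im G_L)^2=W\circ g_L-\lambda$, do the same for $K_*$, and change variables. This gives
\begin{equation}\label{e:change}
\pi\log\frac{b(L)}{a(K_*)}=\lambda(|L|-\pi)+\lim_{\epsilon\to0}\int_{\D\setminus B_\epsilon}W\Big(\sum_l|z_l'|^2-|f'|^2\Big).
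\end{equation}

Consider $Z:=\|F\|^2-\sum_l|z_l|^2$. By Schur's inequality for the eigenvalues of a matrix, $Z\ge0$ in a neighbourhood of $\overline\D$ with the origin removed. By normality, $Z=0$ on $\T$, and hence also $\nabla Z=0$ there. Away from the origin we have
\[
\Delta Z=4\|F'\|^2-4\sum_l|z_l'|^2
\]
in the sense of distributions. The finitely many critical values of $g_L$ carry no mass, since $\sum_l|z_l|^2$ is bounded and subharmonic near them.

We apply Green's formula to $W$ and $Z$ in $\D\setminus B_\epsilon$. On $\partial B_\epsilon$ we have
\[
W=\lambda+O(\epsilon^2),\quad \nabla W=O(\epsilon),\quad Z=O(\epsilon^{-1}),\quad \nabla Z=O(\epsilon^{-2}).
\]
The circular means of $\|F\|^2$ and of $|z_1|^2$ are both $c^2\epsilon^{-2}$ plus a power series in $\epsilon^2$. The bounded branches have integrable $|z_l'|^2$. Hence the flux of $\nabla Z$ through $\partial B_\epsilon$ tends to zero, and so do all terms on this circle. As $\Delta W=-2|\mathcal G'|^2$, we obtain
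\[
\lim_{\epsilon\to0}\int_{\D\setminus B_\epsilon}W\Big(\sum_l|z_l'|^2-\|F'\|^2\Big)=\frac12\int_\D|\mathcal G'|^2Z\ge0 .
\]

Next, $\|F'\|^2-|f'|^2=\|E'\|^2+2\Re(\overline{f'}E_{11}')$. By \eqref{e:crit} with $X=E_{11}\circ f^{-1}$, the last term contributes $-\gamma\ell(E_{11})$ to \eqref{e:change}. Here we may replace $\partial B_R$ by $f(\epsilon\T)$ because $X'=O(z^{-2})$. This proves \eqref{e:area} and the first inequality in \eqref{e:D}.

Put $\phi:=E_{11}$. The formula for the local Dirichlet integral \cite{RS} states that, for $\xi\in\T$,
\[
\frac1\pi\int_\D\frac{1-|\zeta|^2}{|\xi-\zeta|^2}|\phi'|^2=\Big\|\frac{\phi-\phi(\xi)}{\zeta-\xi}\Big\|_{H^2(\D)}^2 .
\]
The right-hand side is at least $|\phi(\xi)-\phi(0)|^2$. Since $W$ dominates the Poisson integral of $\gamma\kappa$, we get
\[
\int_\D W|\phi'|^2\ge\frac\gamma2\int_\T\kappa|\phi-\phi(0)|^2\dd\theta .
\]
By Lemma~\ref{l:flat}, $\int_\T\kappa|f'|^2\dd\theta\le2c\int_{\partial K_*}\kappa\dd s=4\pi c$. The Cauchy--Schwarz inequality completes the proof of \eqref{e:D}.
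\end{proof}

\subsection{Global optimality}
Lemma~\ref{l:area} compares sets of equal capacity, while we have to compare sets of equal area. The passage relies on \eqref{e:Poh} and on the constant in \eqref{e:D}. We write $\A(K):=\inf_{z_0}|K\triangle(K_*+z_0)|$. Constants $C$ depend only on $K_*$ and $\gamma$.

\begin{lemma}\label{l:global}
If $L$ is regular and $|L|=\pi$, then
\[
\delta:=\pi\log b(L)+\gamma P(\conv L)-J_\gamma(K_*)\ \ge\ C^{-1}\A(L)^2 .
\]
\end{lemma}
\begin{proof}
Put $t:=c/c(L)$ and apply Lemma~\ref{l:area} to $tL$. We abbreviate
\[
q:=\frac{P(\conv L)}{P_*},\qquad m:=\frac{\ell(E_{11})}{P_*},\qquad k:=tq-1-m,\qquad\beta:=\frac{2\pi c}{P_*}.
\]
By \eqref{e:Cauchy} and Lemma~\ref{l:matrix} we have $k\ge0$. By \eqref{e:Painleve} we have $\beta\le1$ and $tq\ge\beta$. Inserting \eqref{e:Poh} into \eqref{e:area} gives
\begin{equation}\label{e:delta}
\delta=\frac\pi2(t^2-1-2\log t)+\gamma P_*\Theta+\mathcal D,\qquad \Theta:=\frac{t^2-1}2+q-1-m .
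\end{equation}
The quantity $\Theta$ can be written in two ways:
\begin{equation}\label{e:Theta}
\Theta=\frac{(t-1)^2}2+(q-1)(1-t)+k=\frac{(t-1)^2}2+\frac{(1-t)^2+m(1-t)+k}t .
\end{equation}
If $t\le\beta$, then $q\ge1\ge t$, and the first form shows $\Theta\ge0$. If $t\ge\beta$, then \eqref{e:D} gives
\[
\mathcal D\ge\gamma P_*\frac{m^2}{4\beta}\ge\gamma P_*\frac{m^2}{4t}.
\]
This completes the square in the second form. In both cases $\gamma P_*\Theta+\mathcal D\ge0$, and therefore
\[
\delta\ge\frac\pi2(t^2-1-2\log t)\ge\frac\pi2(t-1)^2 .
\]

Since $\A(L)\le2\pi$, we may now assume $\delta\le\pi/8$, so that $|t-1|\le\frac12$. From \eqref{e:delta}, the second form in \eqref{e:Theta}, and $m^2\le C\mathcal D$, we obtain $\mathcal D+k\le C\delta+C\sqrt{\mathcal D\delta}$. Hence $\mathcal D+k\le C\delta$.

Let $A:=K_*+E_{11}(0)$, and let $H_L$ and $H_A$ be the support functions of $tL$ and $A$. At the point of $\T$ where $K_*$ has the normal $n$,
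\[
H_L(n)-H_A(n)=\big(H_L(n)-n\cdot F_{11}\big)+n\cdot\big(E_{11}-E_{11}(0)\big).
\]
The first bracket is nonnegative, and its integral over the normal angle is $P_*k$. The second term is controlled by \eqref{e:D}. Thus $B:=\conv(A\cup tL)$ satisfies
\[
P(B)-P(A)=\int_0^{2\pi}(H_L-H_A)_+(e^{i\alpha})\dd\alpha\le C\sqrt\delta .
\]
In particular $B$ has bounded diameter. Let $\rho$ be the distance from $A$. Since $\min\kappa>0$, we have $\Delta\rho=\kappa/(1+\kappa\rho)\ge C^{-1}$ in $B\setminus A$. The divergence theorem gives
\[
|tL\setminus A|\le C\int_{B\setminus A}\Delta\rho\le C\big(P(B)-P(A)\big)\le C\sqrt\delta .
\]
Together with $|L|=|A|$ and $|t-1|\le C\sqrt\delta$ this yields $\A(L)\le C\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $K$ be bounded with $|K|=\pi$, and put $\delta:=\widehat J_\gamma(K)-J_\gamma(K_*)$. For small $\epsilon>0$ choose a compact set $L$ of density points of $K$ such that $|K\setminus L|\le\epsilon$ and the precise representative of $u_K$ vanishes on $L$. Let $\tilde L$ be the union of $L$ and the bounded components of its complement. Put $r:=(|\tilde L|/\pi)^{1/2}\ge1-\epsilon$. We apply Lemma~\ref{l:dual} to $G_{\tilde L}$, extended by zero to $\tilde L\setminus L$, and obtain $a(K)\ge b(\tilde L)$.

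There are regular sets $L_j$ that decrease to $\tilde L$. Their areas and the perimeters of their convex hulls converge. The functions $G_{L_j}$ converge boundedly, and uniformly near infinity, so $b(L_j)\to b(\tilde L)$. Hence Lemma~\ref{l:global} holds for $\tilde L/r$. Since $P(\conv\tilde L)\le\widehat P(K)$, it follows that
\[
\delta\ge\pi\log r+\gamma(1-r^{-1})\widehat P(K)+C^{-1}\A(\tilde L/r)^2 .
\]
Letting $\epsilon\to0$ we see that $\delta\ge0$. If $\delta\le1$, we also get $|r-1|+\A(\tilde L/r)^2\le C\delta+o(1)$. As $|K\triangle\tilde L|\le\pi|r^2-1|+2\epsilon$, we conclude that $\A(K)^2\le C\delta$. For $\delta>1$ this is trivial.

We have thus proved \eqref{e:stab} for every convex stationary body of area $\pi$. Applying it to two such bodies in both orders shows that they are translates of each other. Existence, symmetry and regularity follow from Lemmas~\ref{l:exist} and~\ref{l:stat}.
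\end{proof}

\section{The rugby ball}
In this section we relate Theorem~\ref{t:main} to the rugby ball example of \cite{GHHK}. We centre $K_\gamma$ at the origin and put $j(\gamma):=J_\gamma(K_\gamma)$.

\subsection{The influence of $\gamma$}
The computations in \cite{GHHK} record the drag and the circularity, which here is $\theta_\gamma:=2\pi/P(K_\gamma)$. They are done in a box, so the numbers are not those of the unbounded problem. For the latter we can prove the observed trends.

\begin{theorem}\label{t:gamma}
Both $a(K_\gamma)$ and $\theta_\gamma$ are strictly increasing in $\gamma$. The circularity is bounded away from zero, and $1/\theta_\gamma\le1+1/(2\gamma)$. The curvature of $\partial K_\gamma$ is maximal at the two points on the axis of the flow, where it equals
\[
\kappa_{\max}=\frac1{2\gamma}+\frac1{\theta_\gamma}.
\]
In particular, $K_\gamma$ tends to the unit disc as $\gamma\to\infty$, and the radius of the tips is $2\gamma+O(\gamma^2)$ as $\gamma\to0$.
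\end{theorem}
\begin{proof}
A body that satisfies \eqref{e:EL} for two different weights has constant curvature. But the unit disc is not stationary, since there $h^2=y^2$ on the boundary. So the bodies $K_\gamma$ are distinct. For $\gamma<\gamma'$ we thus have $J_\gamma(K_\gamma)<J_\gamma(K_{\gamma'})$ and $J_{\gamma'}(K_{\gamma'})<J_{\gamma'}(K_\gamma)$. These two inequalities give the monotonicity.

The function $h$ is odd in $y$ and hence vanishes on the axis. By \eqref{e:EL} the curvature takes its maximal value $\lambda/\gamma$ there, and \eqref{e:Poh} gives the formula.

For the bounds, write the conformal map of $K_\gamma$ as $f=c(1/\zeta+\phi)$. By the area theorem, $\frac1\pi\int_\D|\phi'|^2=1-c^{-2}=:s\in[0,1)$. In particular $|\phi'(0)|\le1$ and $\log c\ge s/2$. We use Lemma~\ref{l:dual} with the test function $f^{-1}/c$ and compute the integral in the variable $\zeta$. This gives
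\[
\log a(K_\gamma)\ge\log c-\frac12\Re\phi'(0)-\frac1\pi\int_\D(\Im\zeta)^2|\phi'|^2\ge\log c-\frac12-s\ge-1 .
\]
Comparison with the unit disc gives $j(\gamma)\le2\pi\gamma$, and so
\begin{equation}\label{e:Pbound}
P(K_\gamma)\le2\pi+\pi/\gamma .
\end{equation}
By the isoperimetric inequality the same comparison gives $a(K_\gamma)\le1$, whence $c\le e^{3/2}$. Lemma~\ref{l:flat} now shows $P(K_\gamma)\le4\pi e^{3/2}$ for all $\gamma$.
\end{proof}

\subsection{Free topology}\label{s:free}
\begin{theorem}
For $\gamma\ge1$ the body $K_\gamma$ is, up to translations and null sets, the only minimizer of $J_\gamma$ among all sets of finite perimeter and area $\pi$.
\end{theorem}
\begin{proof}
Let $K$ be disconnected. By \cite{ACMM} it splits into at most countably many connected components, and their perimeters add up to $P(K)$. Let the largest component have area $\pi t^2$, where $0<t<1$. By the isoperimetric inequality the others have total perimeter at least $2\pi(1-t^2)/t$. We apply Theorem~\ref{t:main} with the weight $\gamma t$ to the dilated largest component. Since $a$ is monotone, this gives
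\[
J_\gamma(K)\ge\pi\log t+j(\gamma t)+2\pi\gamma\,\frac{1-t^2}t .
\]
On the other hand, \eqref{e:Pbound} yields
\[
j(\gamma)\le j(\gamma t)+\gamma(1-t)P(K_{\gamma t})\le j(\gamma t)+2\pi\gamma(1-t)+\pi\,\frac{1-t}t .
\]
Hence $J_\gamma(K)-j(\gamma)\ge\pi\log t+\pi(2\gamma-1)(1-t)/t>0$.
\end{proof}

\subsection{A small body in Navier--Stokes flow}\label{s:NS}
We finally consider the sharp interface problem of \cite{GHHK} with the uniform boundary data of the rugby ball example. We assume:
\begin{itemize}
\item[\textbf{(A2)}] $\Omega\subset\C$ is a bounded Lipschitz domain with connected boundary and $0\in\Omega$. The viscosity $\mu>0$ and the number $\gamma>0$ are fixed.
\item[\textbf{(A3)}] The obstacles $K\subset\Omega$ are connected, have area $\pi r^2$, and have their barycentre at $0$.
\end{itemize}
Let $\boldsymbol V_\Omega$ be the space of solenoidal fields in $H^1_0(\Omega)$, and let $\boldsymbol V_K$ consist of those which vanish a.e.\ in $K$. A state for $K$ is any $u\in1+\boldsymbol V_\Omega$ with $u=0$ a.e.\ in $K$ and
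\[
\int_\Omega\mu\nabla u:\nabla\xi+(u\cdot\nabla)u\cdot\xi=0\qquad\forall\xi\in\boldsymbol V_K .
\]
We minimize over all such pairs the functional
\[
J^r(K,u):=\frac\mu2\int_\Omega|\nabla u|^2+\frac{2\mu\gamma}{r|\log r|^2}\,P(K).
\]
The weight is scaled so that the perimeter competes with the shape dependent part of the dissipation.

\begin{theorem}\label{t:NS}
Assume \textup{\textbf{(A2)}} and \textup{\textbf{(A3)}}. If $J^r(K^r,u^r)\le\inf J^r+o(|\log r|^{-2})$ as $r\to0$, then
\[
|(r^{-1}K^r)\triangle K_\gamma|\to0 .
\]
\end{theorem}
\begin{proof}
The first step follows the usual expansion of the capacity of a small set, cf.\ \cite{Fl}. In this proof $\|\cdot\|$ is the $L^2$-norm.

\emph{The Stokes part.} Let $Q$ be the Stokes flow in $\Omega$ with boundary values $u_\infty$. Put
\[
\Lambda:=|\log r|+\Re Q(0),\qquad\Gamma:=Q-u_\infty,\qquad\Gamma_r:=|\log r|+Q-u^\circ(\cdot/r)\in\boldsymbol V_\Omega .
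\]
Then $\Gamma_r\to\Gamma$ in $L^4(\Omega)$. By \eqref{e:force} we have $\int\nabla\Gamma_r:\nabla\xi=\int k^\circ\cdot\xi(r\,\cdot)$ for $\xi\in\boldsymbol V_\Omega$. Given $v\in\boldsymbol V_\Omega$, let $\phi:=(\Gamma_r-\Lambda v)(r\,\cdot)$, extended by zero. Expanding the square and using \eqref{e:Equad}, we find
\begin{equation}\label{e:exp}
\Lambda^2\|\nabla v\|^2=4\pi\Lambda+\E(u^\circ+\phi)+O(r).
\end{equation}

Let $K=rS$, where $S$ lies in a centred disc of radius $O(|\log r|)$. By cutting off a stream function we find a solenoidal field $\eta_r$, supported in the disc of twice that radius, which equals $Q(r\,\cdot)-Q(0)$ on $S$. It satisfies $\|\nabla\eta_r\|+\sup|\eta_r|=O(r|\log r|)$. The condition $v=1$ in $K$ is equivalent to
\[
u^\circ+\phi-\eta_r-i\Im Q(0)=0\qquad\text{in }S .
\]
Note that $\E$ is unchanged when an imaginary constant is added. Let $v_K$ minimize $\|\nabla v\|$ under the above condition. If $\|\nabla v_K\|^2=O(1/\Lambda)$, then $\|\nabla\phi\|^2=O(\Lambda)$, and subtracting $\eta_r$ changes $\E$ by $o(1)$. Thus
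\begin{equation}\label{e:low}
\Lambda^2\|\nabla v_K\|^2\ge4\pi\Lambda+4\pi\log a(S)+o(1).
\end{equation}

For $S=K_\gamma$ equality holds in \eqref{e:low}. Indeed, the field $u_{K_\gamma}-u^\circ+i\Im Q(0)$ is bounded. A logarithmic cut-off of its stream function makes it compactly supported, leaves it unchanged on a large disc, and changes its gradient arbitrarily little in $L^2$. After adding $\eta_r$ we may use it as $\phi$ in \eqref{e:exp}.

\emph{The convective part.} Suppose now that the sets $S$ are uniformly bounded and that $\Lambda^2\|\nabla v_K\|^2\le4\pi\Lambda+C$. The field $\phi$ belonging to $v_K$ is uniformly bounded on $S$, and $|S|=\pi$. By \eqref{e:exp}, \eqref{e:Equad} and Poincar\'e's inequality, $\Gamma_r-\Lambda v_K$ is therefore bounded in $\boldsymbol V_\Omega$. Every weak limit solves the Stokes equations in $\Omega\setminus\{0\}$. Fields that vanish near $0$ are dense in $\boldsymbol V_\Omega$, so the limit is zero. Hence $\Lambda v_K\to\Gamma$ in $L^4(\Omega)$.

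Write a state as $u=1-v_K-w$ with $w\in\boldsymbol V_K$. Since $v_K$ is orthogonal to $\boldsymbol V_K$, we have $\|\nabla u\|^2=\|\nabla v_K\|^2+\|\nabla w\|^2$, and the state equation becomes
\[
\mu\int\nabla w:\nabla\xi=\int(u\cdot\nabla)\xi\cdot(v_K+w)\qquad\forall\xi\in\boldsymbol V_K .
\]
The choice $\xi=w$ gives
\begin{equation}\label{e:w}
\mu\|\nabla w\|^2=\int(u\cdot\nabla)w\cdot v_K\le\frac C\Lambda\big(1+\|\nabla w\|\big)\|\nabla w\| .
\end{equation}
So for small $r$ every state satisfies $\|\nabla w\|\le C/\Lambda$. The same estimate shows, by the Galerkin method, that a state exists. Every weak limit $w_0$ of $\Lambda w$ solves the Oseen problem
\[
\mu\int\nabla w_0:\nabla\xi=\int\partial_x\xi\cdot(\Gamma+w_0)\qquad\forall\xi\in\boldsymbol V_\Omega .
\]
Its solution is unique and independent of the obstacles. The equality in \eqref{e:w} now gives
\begin{equation}\label{e:wlim}
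\Lambda^2\|\nabla w\|^2\to\frac1\mu\int\partial_xw_0\cdot\Gamma=\|\nabla w_0\|^2 .
\end{equation}

\emph{Conclusion.} Both steps apply to the obstacle $rK_\gamma$ and show that
\begin{equation}\label{e:up}
\frac{\Lambda^2}{2\mu}J^r(K^r,u^r)\le\pi\Lambda+j(\gamma)+\frac14\|\nabla w_0\|^2+o(1).
\end{equation}
Hence $S^r:=r^{-1}K^r$ has perimeter $O(\Lambda)$. Being connected with barycentre $0$, it lies in a centred disc of radius $O(\Lambda)$. Also $\|\nabla v_{K^r}\|^2\le\|\nabla u^r\|^2=O(1/\Lambda)$. Thus \eqref{e:low} applies, and with \eqref{e:up} it gives $J_{\gamma/2}(S^r)\le C$. By Theorem~\ref{t:main},
\[
J_{\gamma/2}(S^r)\ge j(\gamma/4)+\frac\gamma4P(S^r).
\]
So the sets $S^r$ have bounded perimeter and are uniformly bounded. Now \eqref{e:wlim} applies to $(K^r,u^r)$ as well. Combining it with \eqref{e:low} and \eqref{e:up}, we obtain $J_\gamma(S^r)\le j(\gamma)+o(1)$. By \eqref{e:stab}, suitable translates of $S^r$ converge to $K_\gamma$. The translations tend to zero because the sets are uniformly bounded and their barycentres agree.
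\end{proof}

\end{document}
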